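# A Short Proof of the Bauschke–Borwein Theorem on Dykstra's Algorithm for Two Sets

Claude

*Autonomous unpublished manuscript*

Bauschke and Borwein determined the behaviour of Dykstra's algorithm for two nonempty closed convex sets in a real Hilbert space. The sets may be disjoint and their distance need not be attained. We deduce their theorem in full from a single inequality, obtained by averaging over the first $n$ iterations. The proof is elementary and self-contained.

## 1. Introduction

Projecting onto an intersection of closed convex sets is often much harder than projecting onto each set. The algorithm of Dykstra [7] reduces the first task to repeated instances of the second. For finitely many closed convex sets with a common point in a Hilbert space, its norm convergence was proved by Boyle and Dykstra [5]. Han [10] and Gaffke and Mathar [8] interpreted it as an ascent method for a dual problem. Another duality proof for two intersecting sets is contained in the work of Bauschke and Combettes [2].

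For sets which need not meet, Iusem and De Pierro [11] obtained convergence results in finite dimensions when the distance is attained. Bauschke and Borwein [1, Theorem 3.8] then settled the case of any two nonempty closed convex sets in a Hilbert space. The differences between the iterates in the two sets always converge to a vector whose length is the distance between the sets. If that distance is attained, then the iterates converge in norm to the pair which attains it and is closest to the starting point. Otherwise their norms tend to infinity.

The proof in [1] is the only earlier proof of the full statement known to us. It adapts the method of Boyle and Dykstra. Long identities show that certain series converge, a lemma on square summable sequences selects a good subsequence, and a further estimate passes from the subsequence to the whole sequence. Here all of this is replaced by one inequality, Lemma 3.2.

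Section 2 contains the geometry that we need. The inequality and the theorem are proved in Section 3. In Section 4, we compare the argument with earlier ones and identify the ideas borrowed from them. No result of [1] is assumed.

We use only the following textbook facts (for those on Hilbert space, see [3]). Let $M$ be a nonempty closed convex subset of a real Hilbert space $X$. The *projection* $P_My$ of a point $y$ onto $M$ satisfies *Kolmogorov's criterion*

$$\langle m-P_My,\;y-P_My\rangle\leqslant 0\qquad(m\in M).$$

Consequently $R:=\mathrm{Id}-P_M$ is *nonexpansive*, that is, $\|Ry-Rz\|\leqslant\|y-z\|$. Indeed, the criterion gives $\langle Ry-Rz,\,P_My-P_Mz\rangle\geqslant0$, and these two vectors add up to $y-z$. Bounded sequences in $X$ have weakly convergent subsequences, closed convex sets are weakly closed, and the norm is weakly lower semicontinuous. Finally, taking arithmetic means preserves the limit of a convergent sequence and does not decrease the limit inferior of a real sequence.

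We write $\to$ for norm convergence and $d$ for distance, with $d(x,\varnothing):=+\infty$.

## 2. Geometrical Preliminaries

From now on, $A$ and $B$ are nonempty closed convex subsets of $X$, and $x\in X$ is fixed. In the notation of [1], put

$$\delta:=d(A,B),\qquad v:=P_{\overline{B-A}}(0),$$

$$E:=\{a\in A: d(a,B)=\delta\},\qquad F:=\{b\in B: d(b,A)=\delta\}.$$

We say that $\delta$ is *attained* if $\|b-a\|=\delta$ for some $a\in A$, $b\in B$. The next two lemmas are essentially contained in [1, Section 2].

**Lemma 2.1.** (i) *We have $\|v\|=\delta$, and $\|w-v\|^2\leqslant\|w\|^2-\delta^2$ for every $w\in B-A$.*

(ii) *$E=A\cap(B-v)$ and $F=E+v$. These sets are closed and convex, and they are nonempty exactly when $\delta$ is attained.*

(iii) *If $\delta$ is attained, then $P_Fx=P_Ex+v$.*

*Proof.* (i) The equality holds by the definition of $v$. Kolmogorov's criterion gives $\langle w-v,v\rangle\geqslant0$, so $\|w\|^2\geqslant\|w-v\|^2+\|v\|^2$.

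(ii) By (i), points $a\in A$, $b\in B$ satisfy $\|b-a\|=\delta$ if and only if $b-a=v$. Since the distance from a point to $A$ or to $B$ is always attained, all the assertions follow.

(iii) For $e,e'\in E$, the choice $w=(e+v)-e'$ in $\langle w-v,v\rangle\geqslant0$ gives $\langle e-e',v\rangle\geqslant0$. By symmetry, $\langle\cdot,v\rangle$ is constant on $E$. Hence $\|x-(e+v)\|^2-\|x-e\|^2$ does not depend on $e\in E$, and the same $e$ minimizes both terms. ∎

**Lemma 2.2.** *If $y_n\in A$, $z_n\in B$, and $z_n-y_n\to v$, then $\liminf_n\|x-y_n\|\geqslant d(x,E)$.*

*Proof.* We may suppose that the limit inferior is finite. Choose a subsequence of $(y_n)$ which realizes it and converges weakly, say to $y\in A$. The corresponding $z_n$ converge weakly to $y+v$, so $y+v\in B$. Thus $y\in E$, and $\|x-y\|\leqslant\liminf_n\|x-y_n\|$. ∎

## 3. The Main Result

Dykstra's algorithm starts from $b_0:=x$, $p_0:=q_0:=0$ and computes, for $n\geqslant1$,

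$$\begin{aligned}
a_n&:=P_A(b_{n-1}+p_{n-1}), &\qquad p_n&:=b_{n-1}+p_{n-1}-a_n,\\
b_n&:=P_B(a_n+q_{n-1}), & q_n&:=a_n+q_{n-1}-b_n.
\end{aligned}\tag{DA}$$

The formulae on the right show that $b_n+p_n+q_n$ does not depend on $n\geqslant0$. Thus

$$p_n-p_{n-1}=b_{n-1}-a_n,\qquad q_n-q_{n-1}=a_n-b_n,\qquad b_n+p_n+q_n=x.\tag{1}$$

We first recall why the steps do not get longer (cf. [1, Lemma 3.1(iv)]).

**Lemma 3.1.** *For every $n\geqslant1$,*

$$\|b_{n+1}-a_{n+1}\|\leqslant\|b_n-a_{n+1}\|\leqslant\|b_n-a_n\|.$$

*Proof.* By (DA) and (1), $p_n=(\mathrm{Id}-P_A)(x-q_{n-1})$ and $q_n=(\mathrm{Id}-P_B)(x-p_n)$. Both maps are nonexpansive, so $\|q_{n+1}-q_n\|\leqslant\|p_{n+1}-p_n\|\leqslant\|q_n-q_{n-1}\|$. By (1), this is the assertion. ∎

Here is the inequality on which the proof rests.

**Lemma 3.2.** *For all $a\in A$, $b\in B$, and $n\geqslant1$,*

$$\|b_n-a\|^2+(n-1)\|b_n-a_n\|^2+\frac1n\sum_{k=1}^n\|x-a_k\|^2\;\leqslant\;\|x-a\|^2+n\|b-a\|^2.\tag{$*$}$$

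*Proof.* Define

$$L_n(a,b):=\|x-a\|^2-\|b_n-a\|^2+2\langle q_n,a-b\rangle.$$

Since $x-b_n=p_n+q_n$, expanding the squares gives

$$L_n(a,b)=\|x\|^2-\|b_n\|^2-2\langle p_n,a\rangle-2\langle q_n,b\rangle.$$

By Kolmogorov's criterion, $\langle p_n,a-a_n\rangle\leqslant0$ and $\langle q_n,b-b_n\rangle\leqslant0$. Hence $L_n$ attains its minimum over $A\times B$ at $(a_n,b_n)$. Substituting $a_n-b_n=q_n-q_{n-1}$ in the definition of $L_n$, we find that the minimum is

$$\lambda_n:=L_n(a_n,b_n)=\|x-a_n\|^2+\|q_n\|^2-\|q_{n-1}\|^2.\tag{2}$$

For $1\leqslant k<n$, it follows that

$$\begin{aligned}
\lambda_k&\leqslant L_k(a_{k+1},b_{k+1})\\
&=\|x-a_{k+1}\|^2-\|b_k-a_{k+1}\|^2+2\langle q_k,q_{k+1}-q_k\rangle\\
&=\lambda_{k+1}-\|b_k-a_{k+1}\|^2-\|b_{k+1}-a_{k+1}\|^2&&\text{(by (1) and (2))}\\
&\leqslant\lambda_{k+1}-2\|b_n-a_n\|^2&&\text{(by Lemma 3.1).}
\end{aligned}$$

Therefore

$$\lambda_k+2(n-k)\|b_n-a_n\|^2\leqslant\lambda_n\leqslant L_n(a,b)\qquad(1\leqslant k\leqslant n).$$

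Average over $k$. The last two terms in (2) telescope and $q_0=0$, so

$$\frac1n\sum_{k=1}^n\|x-a_k\|^2+\frac{\|q_n\|^2}{n}+(n-1)\|b_n-a_n\|^2\leqslant\|x-a\|^2-\|b_n-a\|^2+2\langle q_n,a-b\rangle.$$

Since $2\langle q_n,a-b\rangle\leqslant\|q_n\|^2/n+n\|b-a\|^2$, we obtain $(*)$. ∎

**Theorem 3.3** (Bauschke and Borwein [1, Theorem 3.8]). *Let $A$, $B$ be nonempty closed convex subsets of a real Hilbert space $X$, let $x\in X$, and let $v$, $E$, $F$ be as in Section 2. The sequences generated by* (DA) *have the following properties.*

(i) *$b_n-a_n\to v$ and $b_n-a_{n+1}\to v$. In particular, the norms of these differences tend to $\|v\|=d(A,B)$.*

(ii) *$p_n/n\to v$, $\;q_n/n\to-v$, $\;a_n/n\to0$, and $b_n/n\to0$.*

(iii) *If $d(A,B)$ is not attained, then $\|a_n\|\to+\infty$ and $\|b_n\|\to+\infty$.*

(iv) *If $d(A,B)$ is attained, then $E$ and $F=E+v$ are nonempty, closed, and convex, and*

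$$a_n\to P_Ex,\qquad b_n\to P_Fx.$$

*Proof.* (i) Dividing $(*)$ by $n$ gives $\limsup_n\|b_n-a_n\|\leqslant\|b-a\|$ for all $a\in A$, $b\in B$. Hence $\|b_n-a_n\|\to\delta$, and $\|b_n-a_{n+1}\|\to\delta$ by Lemma 3.1. Now apply Lemma 2.1(i).

(ii) By (1), $p_n/n$ and $q_n/n$ are the arithmetic means of $(b_{k-1}-a_k)$ and $(a_k-b_k)$, so they tend to $v$ and $-v$. Then $b_n/n=(x-p_n-q_n)/n\to0$, and $a_n/n\to0$ by (i).

(iii) Whether or not $\delta$ is attained, (i) and Lemma 2.2 give

$$\liminf_n\|x-a_n\|\geqslant d(x,E).\tag{3}$$

If $\delta$ is not attained, then $E=\varnothing$. Thus $\|a_n\|\to+\infty$, and $\|b_n\|\to+\infty$ by (i).

(iv) The assertions about $E$ and $F$ are Lemma 2.1(ii). Take $a=P_Ex$ and $b=a+v$ in $(*)$, so that $b=P_Fx$ by Lemma 2.1(iii). Subtract $n\delta^2$ from both sides and apply Lemma 2.1(i) to $b_n-a$ and to $b_n-a_n$. The result is

$$\|b_n-P_Fx\|^2+(n-1)\|b_n-a_n-v\|^2\;\leqslant\; d(x,E)^2-\frac1n\sum_{k=1}^n\|x-a_k\|^2.\tag{4}$$

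By (3), the right side has limit superior at most $0$. Hence $b_n\to P_Fx$, and (i) gives $a_n\to P_Fx-v=P_Ex$. ∎

*Remarks* 3.4.

- When $A\cap B\neq\varnothing$, we have $v=0$ and $E=F=A\cap B$. Part (iv) is then the two-set case of the Boyle–Dykstra theorem [5].
- When $d(A,B)$ is attained, the whole left side of (4) tends to $0$. The proof therefore also gives $\|b_n-a_n-v\|=o(n^{-1/2})$.

## 4. Some Remarks on Earlier Proofs

The main difficulty in the theorem is that $(p_n)$ and $(q_n)$ may be unbounded, even when the sets meet. In [1], it appears as an error term $\langle v+a_n-b_n,\,p_n-nv\rangle$. The two identities of [1, Lemma 3.2] lead to four convergent series [1, Observation 3.3 and Corollary 3.4]. These are used to show that the error term tends to $0$ along a subsequence [1, Lemmas 3.5 and 3.6]. The proof of [1, Theorem 3.7] then identifies a weak subsequential limit, upgrades it to a norm limit, and returns to the identities to control the remaining indices.

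None of these steps occurs above. Averaging (2) produces the term $\|q_n\|^2/n$, which absorbs the only other occurrence of $q_n$. Thus $(*)$ contains neither $p_n$ nor $q_n$, and it holds for every $n$ whether or not the distance is attained. Weak compactness is used once, in Lemma 2.2, which does not involve the algorithm.

Besides the elementary facts of [1] reproved above, the following ideas come from, or are close to, earlier work.

- The number $\lambda_n$ is twice the value at $(p_n,q_n)$ of the dual objective underlying the approach of Han [10] and of Gaffke and Mathar [8]. That it increases by at least the sum of the squared step lengths is well known; see, e.g., Pang [12, Theorem 3.4].
- Summing a telescoping estimate and then using monotonicity to reach the last iterate is the standard route to $O(1/n)$ bounds for proximal methods; see Güler [9] and Beck and Teboulle [4]. For Dykstra's algorithm, Chambolle and Pock [6] obtained such bounds when the dual problem has a solution. Here there need not be one, and $\lambda_n\to+\infty$ if $\delta>0$.
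- For gradient descent on a smooth convex function on $\mathbb R^d$, possibly unbounded below, Sakabe [13, Theorem 3.4] compares the squared norm of the gradient with that of an arbitrary point in the domain of the conjugate function. This is analogous to the consequence of $(*)$ used in Theorem 3.3(i).

What we add is the inequality $(*)$, which we have not seen elsewhere, and the observation that its mean-square term turns the easy lower bound (3) into norm convergence.

Lemma 3.1 and formula (2) use the fact that there are just two sets. We make no claim about the cyclic algorithm for three or more sets, which the proof in [5] covers when they have a common point.
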